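\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathrm{E}}

\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lem}{Lemma}

\title{Short orderings and other hints as privileged information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a teacher can accelerate binary classification by commenting on a few training examples at a time.
If the $n$ examples are paired off and the teacher orders each pair, the minimax excess risk of every class of VC dimension $V\ge2$ falls from $\sqrt{V/n}$ to $n^{-1/2}+(V/n)^{3/4}$, up to universal constants. No margin condition is needed.
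This is one case of a complete classification.
For every finite-valued type of hint about how the best hypothesis labels a block of examples, noisy or not, the rate is $(V/n)^{1/2+1/(2a)}+n^{-1/2-1/(2s)}$ up to one logarithm, where $a,s\in\{1,2,\dots,\infty\}$ can be read off the hint type.
The possible exponents are therefore exactly $1,\frac34,\frac23,\frac58,\dots$ and $\frac12$.
We also find the dependence on the number of hints and on the teacher's error rate, and we give one learner that adapts to the latter.
\end{abstract}

\section{Introduction}

In learning using privileged information \cite{VV}, a teacher supplies extra information at training time. The hope is to move the excess risk from the agnostic rate $\sqrt{V/n}$ toward the noiseless rate $V/n$. Vacek \cite{Vacek} proposed that the teacher supply an ordering of the examples, possibly a separate one for each class. Hypotheses that agree with one ordering are nearly nested, and this limits the variance of their loss differences.

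An ordering of the whole sample is a great deal to ask of a teacher. A person can order two examples, or ten, or point to the most convincing one in a small group. Such remarks may never identify the correct label of any example. So we ask: \emph{Which remarks accelerate learning, and to what rate?}

We answer this for every type of hint that takes finitely many values and concerns a fixed number of examples (Theorem~\ref{thm:main}). Two integers attached to the hint type determine the minimax rate of every VC class, up to a factor $\log(en)$. Every hint type that is not vacuous improves the exponent of $V/n$, and the exponents that occur form a discrete sequence. No assumption is made on the label noise, and the class need not contain the Bayes rule. Errors by the teacher reduce the gain but cause no bias.

For orderings we prove more (Theorem~\ref{thm:lists}). One comparison for every two examples changes the sample complexity of reaching excess risk $\varepsilon$ from
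\[
\Theta\!\left(\frac{V}{\varepsilon^2}\right)\qquad\text{to}\qquad
\Theta\!\left(\frac1{\varepsilon^2}+\frac{V}{\varepsilon^{4/3}}\right),
\]
with no logarithmic factors. We also find the rate for lists of any length, and show that it is attained with orderings inside each class alone. All proofs are in the appendix.

\section{What is a hint?}

Let $\Hs$ be a class of functions $\Xs\to\{0,1\}$ with VC dimension $2\le V<\infty$.\footnote{We make the usual measurability assumptions. It suffices that $\Hs$ be countable.} Examples $(X,Y)$ have an unknown law $P$ with marginal $\mu$ on $\Xs$. Write $L(h)=P(h(X)\ne Y)$ and $d(h,h')=\mu(h\neq h')$. The \emph{pattern} of $h$ on $\bx\in\Xs^k$ is $h(\bx)=(h(x_1),\dots,h(x_k))$.

\begin{df}
A \textbf{hint type} consists of a block length $k\ge1$, a finite alphabet $\Zs$, and, for each pattern $v\in\{0,1\}^k$, a nonempty closed convex set $\Ks_v$ of distributions on $\Zs$.
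\end{df}

The set $\Ks_v$ describes how a teacher may answer when the correct pattern is $v$. For orderings, $\Zs$ is the set of permutations, and $\Ks_v$ contains every distribution on the permutations that put the ones of $v$ above its zeros. For noisy comparisons, $\Ks_{10}$ and $\Ks_{01}$ require the right answer with probability at least, say, $0.6$, while $\Ks_{00}$ and $\Ks_{11}$ are unrestricted.

The learner knows the hint type and receives $n$ independent labeled examples. The first $mk\le n$ of them form $m$ disjoint blocks, and each block carries a hint $Z\in\Zs$. A \emph{teacher} is any conditional law of $Z$ given the block, applied independently to each block. It may depend on both features and labels, and it is unknown to the learner. Let $K(\cdot\mid\bx)$ be the law of $Z$ given only the features of the block.

\begin{df}
The \textbf{hint loss} of a classifier $h$ is
\[
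\nu(h)=\E_{\bX\sim\mu^k}\ \min_{Q\in\Ks_{h(\bX)}}\mathrm{TV}\big(K(\cdot\mid\bX),Q\big).
\]
\end{df}

For orderings, $\nu(h)$ is the probability that the ordering of a random block contradicts $h$. If the teacher sorts by $P(Y=1\mid X)$, the Bayes rule has hint loss zero, however noisy the labels are.

Here is an informal picture for pairs, ignoring logarithms. Take one point from $\{h>h'\}$ and one from $\{h<h'\}$. Whichever way the teacher orders them, one of $h,h'$ is refuted. So two hypotheses that survive $n/2$ comparisons satisfy $\mu(h>h')\,\mu(h<h')\lesssim V/n$. The survivors resemble a chain thickened to width $\delta=\sqrt{V/n}$. Using the labels to choose a place on the chain costs $n^{-1/2}$, and choosing inside the thickening costs $\sqrt{\delta V/n}=(V/n)^{3/4}$. The square root in $\delta$ appears because two doubtful examples must meet in a block before the teacher is forced to reveal anything. The next definition extracts this number from any hint type.

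\begin{df}
A set $A\subseteq\{0,1\}^k$ is \textbf{confusable} if $\bigcap_{v\in A}\Ks_v\neq\emptyset$. For $b\in\{0,1\}$ and $J\subseteq[k]$, the \textbf{face} $F_b(J)$ consists of the patterns equal to $b$ outside $J$. The \textbf{diagonal} $D_b(J)$ consists of the patterns in $F_b(J)$ that are constant on $J$. The \textbf{face index} and the \textbf{diagonal index} are
\begin{align*}
a&=\max_{b}\ \min\{|J|: F_b(J)\text{ is not confusable}\},\\
s&=\max_{b}\ \min\{|J|: D_b(J)\text{ is not confusable}\},
\end{align*}
except that $a=\infty$ if $\{0,1\}^k$ is confusable, and $s=\infty$ if $\{0^k,1^k\}$ is confusable.
\end{df}

Singletons are confusable, and so are subsets of confusable sets. Hence $1\le a\le s$, and a finite index is at most $k$. The case $a=\infty$ is the vacuous one, in which the teacher may ignore the pattern altogether. We use the convention $1/\infty=0$.

\subsection{From hints to small packings}

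A \emph{guess} is a possibly randomized map $\psi$ from $\Xs^k$ to confusable sets. Its error on a classifier $h$ is
\[
e_\psi(h)=\Pr\big(h(\bX)\notin\psi(\bX)\big),\qquad \bX\sim\mu^k .
\]
Hints may not allow us to predict the correct pattern. They do allow us to predict a confusable set containing it, at the noiseless rate.

\begin{lem}\label{lem:guess}
Given a finite class $N$ and $T$ blocks with hints, one can construct a guess $\psi$ with the following property. For every teacher, every $g\in N$ and every $t>0$, with probability at least $1-e^{-t}$,
\[
e_\psi(g)\le C\left(\nu(g)+\frac{\log|N|+t}{T}\right).
\]
The constant $C$ depends only on the hint type.
\end{lem}

Above a certain scale, the classifiers that fit one guess pack like a class of VC dimension $a-1$. The dimension $V$ plays no part in this statement.

\begin{thm}\label{thm:packing}
Let $a<\infty$, $0<\delta\le1$ and $C_0=2^{2k+6}k$. Let $\psi$ be a guess, and let $\mathcal G$ be a family of classifiers with pairwise distances greater than $\delta$. If $e_\psi(h)\le(\delta/C_0)^a$ for all $h\in\mathcal G$, then
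\[
|\mathcal G|\le 2^{k+3}\,(C_0/\delta)^{a-1}.
\]
\end{thm}

\section{Assembling the rate}

Define the minimax excess risk
\[
\mathcal M(n,m,\nu)=\inf_{\hat h}\ \sup\ \big(\E L(\hat h)-L(h^*)\big).
\]
The supremum is over all distributions and teachers for which some minimizer $h^*$ of $L$ over $\Hs$ has $\nu(h^*)\le\nu$. The infimum is over all learners, including randomized and improper ones. Put
\[
R(\nu,\lambda)=\sqrt{\frac{V\lambda}{n}}\left(\nu+\frac{V\lambda}{m}\right)^{\frac1{2a}}
+\sqrt{\frac{\lambda}{n}}\left(\nu+\frac{\lambda}{m}\right)^{\frac1{2s}} .
\]
Our main result is the following.

\begin{thm}\label{thm:main}
For every hint type there are constants $c,C>0$ such that, for every class $\Hs$ of VC dimension $V\ge2$, all $V\le m\le n/k$ and all $\nu\in[0,1]$,
\[
c\,R(\nu,1)\ \le\ \mathcal M(n,m,\nu)\ \le\ C\,R\big(\nu,\log(en)\big).
\]
Moreover, a single learner with output in $\Hs$ satisfies, for every distribution and every teacher,
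\begin{equation}\label{eq:oracle}
\E L(\hat h)\ \le\ \inf_{h\in\Hs}\Big\{L(h)+C\,R\big(\nu(h),\log(en)\big)\Big\}.
\end{equation}
\end{thm}

Since $R(\nu,\lambda)\le\lambda R(\nu,1)$ for $\lambda\ge1$, the two bounds differ by at most one logarithm. With $m=n/k$ and $\nu=0$, the rate is
\begin{equation}\label{eq:rate}
\left(\frac Vn\right)^{\frac12+\frac1{2a}}+\left(\frac1n\right)^{\frac12+\frac1{2s}} .
\end{equation}
For a fixed class, $s$ gives the exponent in $n$. The face index gives the price of dimension: each unit of $V$ costs about $\varepsilon^{-2a/(a+1)}$ examples in place of $\varepsilon^{-2}$.

Inequality \eqref{eq:oracle} assumes nothing about the teacher. Hint loss enters through the factor $\nu^{1/(2a)}$ in front of $\sqrt{V/n}$, so even a useless teacher costs only a logarithmic factor over ordinary learning.

\section{Attaining $R$}\label{sec:learner}

The learner uses tests supplied by convex separation.

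\begin{lem}\label{lem:tests}
There is $\gamma\in(0,1]$ such that every non-confusable set $A$ admits functions $\phi^A_u:\Zs\to[-1,1]$, $u\in A$, with
\[
\sum_{u\in A}\phi_u^A\equiv0,\qquad \E_{Z\sim Q}\phi^A_u(Z)\ge\gamma\quad\text{for all }u\in A,\ Q\in\Ks_u .
\]
\end{lem}

Let $\lambda=\log(en)$ and $\Lambda=V\lambda$. If $m<8\Lambda$, then $R(0,\lambda)\ge\sqrt{V/(8n)}$, and ordinary empirical risk minimization satisfies \eqref{eq:oracle}. Otherwise set aside three groups of $\lfloor m/4\rfloor$ blocks, and two groups of $\lfloor n/8\rfloor$ of the remaining examples. For each \emph{level} $\ell=0,\dots,\lceil\log_2m\rceil$ put
\[
\nu_\ell=2^{-\ell},\qquad \epsilon_\ell=\nu_\ell+\Lambda/m,\qquad
\delta_\ell=\epsilon_\ell^{1/a},\qquad q_\ell=\delta_\ell+(\nu_\ell+\lambda/m)^{1/s}.
\]
The constants $C_1,\dots,C_4$ below depend only on the hint type and are chosen large in that order.

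\paragraph{Step 1: guess.}
Let $N\subseteq\Hs$ contain one representative of each labeling that $\Hs$ gives to the first group of examples. Apply Lemma~\ref{lem:guess} to $N$ and the first group of blocks to obtain $\psi$.

\paragraph{Step 2: cluster.}
On the second group of blocks, compute the empirical version $\hat e$ of $e_\psi$, with fresh randomness for $\psi$ on each block. Use the first feature vector of each block to compute empirical versions $\hat\mu$ and $\hat d$ of $\mu$ and $d$. Let
\[
G_\ell=\{f\in N:\hat e(f)\le C_1\epsilon_\ell\}.
\]
Choose a maximal set of \emph{centers} in $G_\ell$ with pairwise $\hat d>C_2\delta_\ell$. Assign each member of $G_\ell$ to a center within $\hat d$-distance $C_2\delta_\ell$.

\paragraph{Step 3: test distant centers.}
Skip this step if $s=\infty$. For each level and each unordered pair of centers $f,f'$ with $\hat d(f,f')>C_3q_\ell$, divide $\Xs$ into four cells according to the values of $f$ and $f'$. Let $E$ be the heaviest cell under $\hat\mu$, and $E'$ the heavier of the two cells where $f\neq f'$. Define a box $B=B_1\times\dots\times B_k$ as follows.
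\begin{itemize}
\item If $f=f'=b$ on $E$, choose $J$ with $|J|\le s$ and $D_b(J)$ not confusable. Put $B_i=E'$ for $i\in J$ and $B_i=E$ otherwise.
\item If $f\ne f'$ on $E$, put $B=E^k$.
\end{itemize}
On $B$ the two centers have constant patterns $u,u'$. The set $A=\{u,u'\}$ is $D_b(J)$ or $\{0^k,1^k\}$, so it is not confusable. Sum $\one_B(\bX)\phi^A_u(Z)$ over the third group of blocks, and discard $f$ if the sum is at most zero. Do the same for $f'$ with $u'$. Since $\phi_{u'}^A=-\phi_u^A$, at least one of the two is discarded.

\paragraph{Step 4: use the labels.}
Let $H_\ell$ consist of the members of $G_\ell$ whose center was not discarded at level $\ell$. Let $\hat L$ be the empirical risk on the second group of examples, and let $\Delta_\ell=C_4R(\nu_\ell,\lambda)$. Minimize $\hat L(f)+\Delta_\ell$ over all pairs $(\ell,f)$ with $f\in H_0\cap\dots\cap H_\ell$, and output $f$. If there is no such pair, output any member of $\Hs$.

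\section{List-ERM}

For orderings that come from a score, a simpler method suffices, and the list length may grow with $n$. Let $(X_i,Y_i,X_i^*)$ be i.i.d., where $X^*$ is a real score whose law has no atoms. Split the sample into $n/k$ lists of length $k$. The learner never sees the scores. It sees only how they order the examples that share both a list and a label.

An \emph{inversion} of $h$ is a pair of examples with
\[
Y_i=Y_j,\qquad X_i^*>X_j^*,\qquad h(X_i)=0,\qquad h(X_j)=1 .
\]
We say that $h$ \emph{respects} the score if two independent examples form an inversion with probability zero. \emph{List-ERM} minimizes the empirical risk over the set $\hat\Hs$ of hypotheses with no inversion inside any list. It is a zero-one analogue, for lists, of Vacek's within-class GO-SVM \cite{Vacek}, and it has no parameters.

\begin{thm}\label{thm:lists}
There are universal constants $c,C>0$ with the following property. Let $\Hs$ have VC dimension $2\le V\le n$, and let $k\ge2$ divide $n$. For every $h\in\Hs$ that respects the score, List-ERM satisfies
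\[
\E L(\hat h)-L(h)\le C\left(\frac1{\sqrt n}+\frac1{k^{1/4}}\left(\frac Vn\right)^{3/4}+\frac Vn\log^2\frac{en}V\right).
\]
Conversely, every learner has worst-case expected excess risk at least
\[
c\left(\frac1{\sqrt n}+\frac1{k^{1/4}}\left(\frac Vn\right)^{3/4}+\frac Vn\right).
\]
The lower bound holds even if $\Hs$ contains the Bayes rule and each list is completely sorted by $P(Y=1\mid X)$, with ties broken at random.
\end{thm}

The bounds agree up to universal constants for $k=2$, for all $k\le(n/V)/\log^8(en/V)$, and for every $k$ when $V\le\sqrt n/\log^2(en)$. The case $k=2$ gives the sample complexity stated in the introduction. When $V\le n^{1/3}$, comparing disjoint pairs of equal label already gives the same minimax rate as sorting the entire sample.

\section{Evaluation}

We now compute the indices of some common hints. The results are in Table~\ref{tab}, where ``positive'' refers to the labeling by the best hypothesis.

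\begin{table}[ht]
\centering
\caption{The rate \eqref{eq:rate} for fixed block length, up to logarithms.}\label{tab}
\begin{tabular}{lccl}
\toprule
hint & $a$ & $s$ & rate\\
\midrule
number of positives & $1$ & $1$ & $V/n$\\
whether two examples are of the same class & $1$ & $\infty$ & $V/n+n^{-1/2}$\\
ordering of $k\ge2$ examples & $2$ & $\infty$ & $(V/n)^{3/4}+n^{-1/2}$\\
comparison, correct with probability $\ge0.6$ & $2$ & $\infty$ & $(V/n)^{3/4}+n^{-1/2}$\\
top example among $k\ge2$ & $k$ & $\infty$ & $(V/n)^{(k+1)/(2k)}+n^{-1/2}$\\
majority class among $2j-1$ & $j$ & $j$ & $(V/n)^{(j+1)/(2j)}$\\
whether any of $k$ is positive & $k$ & $k$ & $(V/n)^{(k+1)/(2k)}$\\
no information & $\infty$ & $\infty$ & $(V/n)^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

When the hint is a function of the pattern, a set is confusable exactly when that function is constant on it. For orderings and noisy comparisons, the confusable sets are the chains of the cube. For the top example, a set is confusable when its nonzero patterns have a one in a common position. Each row follows from these descriptions.

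The pairs $(a,s)$ that occur are exactly $(1,1)$, $(1,\infty)$, and those with $2\le a\le s\le\infty$. Indeed, faces and diagonals coincide when $|J|=1$, so $a=1$ forces $s\in\{1,\infty\}$. The table supplies $(1,1)$ and every pair with $s=\infty$. For $2\le a\le s<\infty$, take $k=s$ and let the teacher name any set containing the pattern that is either a face $F_b(J)$ with $|J|<a$, or a pair other than $\{0^k,1^k\}$. This hint type has indices $(a,s)$.

\subsection{Conclusions}

The dimension exponent of a hint depends on how many doubtful examples must meet in a block before the teacher has to reveal something about them. For orderings this number is two, at every fixed list length and under bounded comparison noise. Reporting only the top of the list raises it to $k$, so that longer lists then give a worse exponent.

Some questions remain. We have not determined the logarithmic factor in Theorem~\ref{thm:main}, or the one in the last term of Theorem~\ref{thm:lists}. The learners are not claimed to be computationally efficient. The blocks are fixed in advance, and choosing them adaptively is a different problem.

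\section{Previous work}

The goal of passing from $n^{-1/2}$ to $n^{-1}$ with a teacher is due to Vapnik and Vashist \cite{VV}. Pechyony and Vapnik \cite{PV} bound the risk of a privileged form of empirical risk minimization, and Sharoni and Sabato \cite{SS} correct its capacity analysis. Robinson et al.\ \cite{RJS} prove intermediate upper bounds from plentiful weak labels under a central condition. These works attach the extra information to single examples.

The ideas of controlling variance through an ordering, and of ordering each class separately, are Vacek's \cite{Vacek}. His bound decays like $n^{-3/4}$ down to a level set by the ordinal loss. It uses an ordering of the full sample, and its benchmark is a data-dependent subclass with balanced losses. Theorem~\ref{thm:lists} shows that against all of $\Hs$ a term $n^{-1/2}$ is unavoidable. The exponent $3/4$ arises here for a different reason, namely that the lists are short.

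Kane et al.\ \cite{KLMZ} and Xu et al.\ \cite{Xu} combine labels with actively chosen comparisons. Xu et al.\ reduce learning to a threshold problem by sorting. Their comparison noise is our hint loss for pairs, and their noise tolerance $\varepsilon^2$ reflects the same square root as our scale $\nu^{1/2}$. For passive comparisons without labels, Feng et al.\ \cite{Feng} prove a bound of order $n^{-1/2}$. Wang et al.\ \cite{WTR} learn from a known function of the hidden labels of a tuple, and bound the instance error by a root of the tuple error. We know of no earlier minimax rates for passive hints combined with agnostic labels.

Theorem~\ref{thm:packing} is a robust form of Haussler's packing bound \cite{Haussler}. Its proof uses the one-inclusion predictor \cite{HLW} and the principle that a learner yields a cover \cite{BI}. Hanneke \cite{Hanneke} used the probability of shattering random tuples for another purpose in active learning. Lemma~\ref{lem:guess} is a multiplicative weights argument \cite{LW}, and Step 3 follows the method of Le Cam and Birg\'e of testing between balls \cite{Birge}.

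{\small
\begin{thebibliography}{99}
\bibitem{VV} V. Vapnik and A. Vashist. A new learning paradigm: learning using privileged information. \emph{Neural Networks}, 22, 2009.
\bibitem{Vacek} T. Vacek. Ordering as privileged information. arXiv preprint, June 2016.
\bibitem{PV} D. Pechyony and V. Vapnik. On the theory of learning with privileged information. \emph{NIPS}, 2010.
\bibitem{SS} M. Sharoni and S. Sabato. On the capacity limits of privileged ERM. \emph{AISTATS}, 2023.
\bibitem{RJS} J. Robinson, S. Jegelka and S. Sra. Strength from weakness: fast learning using weak supervision. \emph{ICML}, 2020.
\bibitem{KLMZ} D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. \emph{FOCS}, 2017.
\bibitem{Xu} Y. Xu, H. Zhang, K. Miller, A. Singh and A. Dubrawski. Noise-tolerant interactive learning using pairwise comparisons. \emph{NIPS}, 2017.
\bibitem{Feng} L. Feng, S. Shu, N. Lu, B. Han, M. Xu, G. Niu, B. An and M. Sugiyama. Pointwise binary classification with pairwise confidence comparisons. \emph{ICML}, 2021.
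\bibitem{WTR} K. Wang, E. Tsamoura and D. Roth. On learning latent models with multi-instance weak supervision. arXiv:2306.13796, 2023.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 69, 1995.
\bibitem{HLW} D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.}, 115, 1994.
\bibitem{BI} G. Benedek and A. Itai. Learnability with respect to fixed distributions. \emph{Theoret. Comput. Sci.}, 86, 1991.
\bibitem{Hanneke} S. Hanneke. Activized learning: transforming passive to active with improved label complexity. \emph{JMLR}, 13, 2012.
\bibitem{LW} N. Littlestone and M. Warmuth. The weighted majority algorithm. \emph{Inform. and Comput.}, 108, 1994.
\bibitem{Birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.
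\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem{GK} E. Gin\'e and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Ann. Probab.}, 34, 2006.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.}, 42, 2014.
\end{thebibliography}
}

\section{Appendix}

We use the Chernoff and Bernstein inequalities, and the following standard facts about a class of sets of VC dimension at most $v$. In (F3) and (F4), $v\ge1$ and $C$ is universal.
\begin{enumerate}
\item[(F1)] The class gives at most $(T+1)^v$ labelings of $T$ points (Sauer's lemma). Consequently a fixed Boolean combination of two such classes has VC dimension $O(v)$.
\item[(F2)] On a finite domain, join two members of the class if they differ at exactly one point. This graph has an orientation with all out-degrees at most $v$ \cite{HLW}.
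\item[(F3)] Draw $T\ge v$ independent points. With probability at least $1-e^{-t}$, every set in the class that contains none of them has measure at most $C(v\log(eT/v)+t)/T$ \cite{BEHW}.
\item[(F4)] Suppose every set $A$ in the class lies in a fixed set $I$ and has $P(A)\le\theta P(I)$, where $0<\theta\le1$. Put $w=v\log(e/\theta)+t$. With probability at least $1-e^{-t}$, the empirical measure $P_n$ satisfies
\[
\sup_A|P_n(A)-P(A)|\le C\big(\sqrt{\theta P(I)w/n}+w/n\big).
\]
This is the local maximal inequality of \cite{GK}, in the form of \cite[Corollary 5.1]{CCK} with envelope $\one_I$, combined with Talagrand's inequality.
\end{enumerate}

\subsection{Tests and guesses}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
If $A$ is not confusable, the compact convex set $\prod_{u\in A}\Ks_u$ is disjoint from the linear subspace $\{(w,\dots,w):w\in\mathbb R^{\Zs}\}$. Strict separation gives functions $\phi_u$ with $\sum_u\phi_u\equiv0$ and $\sum_u m_u>0$, where $m_u=\min_{Q\in\Ks_u}\E_Q\phi_u$. Let $\bar m>0$ be the average of the $m_u$, and add the constant $\bar m-m_u$ to $\phi_u$. The functions still sum to zero, and each now has minimum expectation $\bar m$. Rescale them into $[-1,1]$, and let $\gamma$ be the least margin over the finitely many sets $A$.
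\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
We keep a positive probability vector $w$ on $N$, initially uniform, and update it once for each block.

A vector $w$ defines a guess $\psi_w$ as follows. Given $\bx$, let $\pi(v)=w\{f:f(\bx)=v\}$. Go through the patterns with $\pi(v)>0$ in decreasing order of $\pi$, breaking ties by a fixed rule. Accept $v$ if it forms a confusable set together with the patterns accepted so far. Otherwise reject $v$, and call that non-confusable set $A_v$. Let $\psi_w(\bx)$ be the set of accepted patterns. Note that $v\in A_v$, and that $\pi(u)\ge\pi(v)$ for all $u\in A_v$.

For each $u$ with $\pi(u)>0$, define, with sums over rejected $v$,
\[
\xi_u(z)=\sum_{v:\,u\in A_v}\frac{\pi(v)}{\pi(u)}\,\phi_u^{A_v}(z),\qquad
r_u=\sum_{v:\,u\in A_v}\frac{\pi(v)}{\pi(u)} .
\]
Then $|\xi_u|\le r_u\le2^k$, and $r_u\ge1$ if $u$ is rejected. Put $\omega=\gamma2^{-k-2}$. On seeing $(\bx,z)$, multiply each weight $w(f)$ by $1+\omega\xi_{f(\bx)}(z)\in[3/4,5/4]$. The weights still sum to one, because
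\[
\sum_u\pi(u)\xi_u(z)=\sum_v\pi(v)\sum_{u\in A_v}\phi_u^{A_v}(z)=0 .
\]

Fix $w$ and $\bx$, and let $u=g(\bx)$. Let $\tau$ be the total variation distance from $K(\cdot\mid\bx)$ to $\Ks_u$. Lemma~\ref{lem:tests} gives $\E[\xi_u(Z)\mid\bx]\ge r_u(\gamma-2\tau)$. Also $\xi_u^2\le2^kr_u$, and $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Therefore
\begin{align*}
\E\big[(1+\omega\xi_u(Z))^{-1}\mid\bx\big]
&\le1-\omega r_u(\gamma-2\tau)+2^{k+1}\omega^2r_u\\
&\le1-\tfrac{\omega\gamma}2\,\one\{u\notin\psi_w(\bx)\}+\tau .
\end{align*}
Let $w_i$ be the weight vector before block $i$, let $e_i=e_{\psi_{w_i}}(g)$, and let $\beta_i$ be the multiplier that $g$ receives on that block. Averaging over $\bx$ gives
\[
\E[\beta_i^{-1}\mid\text{past}]\le\exp\big(-\tfrac{\omega\gamma}2e_i+\nu(g)\big).
\]
Hence $\prod_{i\le T}\beta_i^{-1}\exp(\frac{\omega\gamma}2e_i-\nu(g))$ has expectation at most one. The final weight of $g$ is at most one, so $\prod_i\beta_i\le|N|$. By Markov's inequality, with probability at least $1-e^{-t}$,
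\[
\frac{\omega\gamma}2\sum_{i\le T}e_i\le T\nu(g)+\log|N|+t .
\]
Take $\psi=\psi_{w_i}$ with $i$ uniform on $[T]$.
\end{proof}

\subsection{The packing bound}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
We may assume that $\mathcal G$ is finite. Choose $b$ so that $\mathcal G_b=\{h\in\mathcal G:\mu(h=b)\ge1/2\}$ contains at least half of $\mathcal G$. Choose $J$ of size $j$, with $1\le j\le a$, such that $F_b(J)$ is not confusable. Put
\[
\epsilon=(\delta/C_0)^a,\qquad T=\lceil2^{k+4}k/\delta\rceil .
\]
Then $T\le2^{-k-1}C_0/\delta$, so $T^j\epsilon\le2^{-k-1}$. We will build a random list of at most $T^{j-1}$ classifiers that approximates each $h\in\mathcal G_b$ with probability at least $2^{-k-2}$.

\emph{The list.} Draw the internal randomness of $\psi$ once. Independently draw $X_1,\dots,X_T$ and $(X'_l)_{l\in[k]\setminus J}$ from $\mu$, and draw $i$ uniformly from $[T]$. For each $j$-element set $\sigma\subseteq[T]$, form a block $\bX_\sigma$ by putting the points indexed by $\sigma$ in the positions $J$, in order, and $X'_l$ in each other position $l$. This block has law $\mu^k$. Since $\psi(\bX_\sigma)$ is confusable, it omits some member of $F_b(J)$. Let $o_\sigma\in\{0,1\}^j$ be the restriction to $J$ of the first omitted member. Define
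\[
\Omega=\{y\in\{0,1\}^{[T]}:y_\sigma\ne o_\sigma\text{ for all }\sigma\},\qquad
\Omega_i=\{y\in\{0,1\}^{[T]\setminus\{i\}}:y_\sigma\ne o_\sigma\text{ for all }\sigma\not\ni i\}.
\]
Neither set shatters $j$ coordinates. So $|\Omega_i|\le T^{j-1}$ by (F1), and $\Omega$ has an orientation with out-degrees at most $j-1$ by (F2). Fix such an orientation for each possible $\Omega$.

For $u\in\Omega_i$, define a classifier $g_u$ as follows. To compute $g_u(x)$, put $x$ in the place of $X_i$ and form $\Omega$. If $u$ has exactly one extension in $\Omega$, output its $i$th bit. If it has two, output the $i$th bit of the head of the edge joining them. If it has none, output $0$. The list $\{g_u:u\in\Omega_i\}$ does not depend on $X_i$.

\emph{Approximation.} Fix $h\in\mathcal G_b$. Let $y=(h(X_1),\dots,h(X_T))$, and let $u$ be $y$ with coordinate $i$ removed. Let $S$ be the event that $h(X'_l)=b$ for all $l$, so that $\Pr(S)\ge2^{-k}$. On $S$, the equality $y_\sigma=o_\sigma$ implies $h(\bX_\sigma)\notin\psi(\bX_\sigma)$. Thus $\Pr(S,\ y_\sigma=o_\sigma)\le\epsilon$ for each $\sigma$. The event $G=S\cap\{u\in\Omega_i\}$ does not depend on $X_i$, and
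\[
\Pr(G)\ge2^{-k}-T^j\epsilon\ge2^{-k-1},\qquad
\Pr(G,\ y\notin\Omega)\le T^{j-1}\epsilon\le1/T .
\]
If $y\in\Omega$ and $g_u(X_i)\ne h(X_i)$, then an edge in direction $i$ points away from $y$. Since $i$ is uniform and independent of $(y,\Omega)$, this has probability at most $(j-1)/T$. Integrating over $X_i$ gives
\[
\E\big[\one_G\,d(g_u,h)\big]\le j/T\le2^{-k-4}\delta .
\]
By Markov's inequality, $\Pr(G,\ d(g_u,h)>\delta/2)\le2^{-k-3}$. So with probability at least $2^{-k-2}$, the list contains a classifier within $\delta/2$ of $h$.

No classifier is within $\delta/2$ of two members of $\mathcal G$. Taking expectations, $2^{-k-2}|\mathcal G_b|\le T^{j-1}\le(C_0/\delta)^{a-1}$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:main}}

\begin{proof}
It suffices to prove \eqref{eq:oracle} for the learner of Section~\ref{sec:learner} when $m\ge8\Lambda$. Note that $q_\ell\ge\delta_\ell\ge\Lambda/m\ge\Lambda/n$, and that there are at most $n$ levels. Fix $h\in\Hs$, and let $\ell^*$ be the largest level with $\nu_{\ell^*}\ge\nu(h)$. Then $\nu_{\ell^*}\le2\nu(h)+1/m$. We analyze each step conditionally on the success of the earlier ones. Each will fail with probability $O(1/n)$.

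\emph{Step 1.} By (F1), $\log|N|\le\Lambda$. Let $g\in N$ be the representative of $h$. By (F3), $d(g,h)\le C\Lambda/n$. The patterns of $g$ and $h$ differ with probability at most $k\,d(g,h)$, so $\nu(g)\le\nu(h)+k\,d(g,h)$. Lemma~\ref{lem:guess} then gives $e_\psi(g)\le C\epsilon_\ell$ for every $\ell\le\ell^*$.

\emph{Step 2.} Let $p$ range over the errors $e_\psi(f)$, the distances $d(f,f')$ and the masses of the four cells of $(f,f')$, for $f,f'\in N$. Let $\hat p$ be the corresponding estimate. Chernoff's inequality and a union bound give a constant $C_*$ such that, for all of them,
\begin{equation}\label{eq:chernoff}
\hat p\le2p+C_*\Lambda/m,\qquad p\le2\hat p+C_*\Lambda/m .
\end{equation}
For $C_1$ large, it follows that $g\in G_\ell$ for all $\ell\le\ell^*$. At every level, each member of $G_\ell$ has $e_\psi\le(2C_1+C_*)\epsilon_\ell$, and distinct centers are more than $(C_2-C_*)\delta_\ell/2$ apart. If this distance is at least one, there is at most one center. For $C_2$ large, this covers $a=\infty$, and in the remaining cases Theorem~\ref{thm:packing} applies. So there are at most $Cn^k$ centers at each level.

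By \eqref{eq:chernoff}, there is also a constant $C_2'$, not depending on $C_3$, such that each member of $G_\ell$ is within $C_2'\delta_\ell$ of its center, and $h$ is within $C_2'\delta_\ell$ of the center of $g$ for $\ell\le\ell^*$.

\emph{Step 3.} Let $s<\infty$ and $\ell\le\ell^*$. Consider a test involving the center $f$ of $g$, with box $B$ on which $f$ has pattern $u$. The cells $E,E'$ both have empirical mass greater than $C_3q_\ell/4$, and $\hat\mu(E)\ge1/4$. If $C_3\ge8C_*$, then by \eqref{eq:chernoff} their true masses are at least a quarter of the empirical ones. Put $\theta=C_3q_\ell/16$, which is less than one because the test takes place. Every side of $B$ has mass at least $\theta$, and all but at most $s$ sides have mass at least $1/16$. So for $C_3\ge16$,
\begin{equation}\label{eq:box}
\beta:=\mu^k(B)\ge16^{-k}\theta^s\ge16^{-k-1}C_3\,(\nu_\ell+\lambda/m).
\end{equation}
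Because $B$ is a product set,
\[
\mu^k\big(B\cap\{h(\bX)\ne u\}\big)\le\beta\sum_{i=1}^k\frac{d(f,h)}{\mu(B_i)}\le\frac{16kC_2'}{C_3}\,\beta .
\]
Let $\Xi=\one_B(\bX)\phi_u^A(Z)$. By Lemma~\ref{lem:tests}, the bound $\nu(h)\le\nu_\ell$ and \eqref{eq:box},
\[
\E\Xi\ \ge\ \gamma\beta-\frac{32kC_2'}{C_3}\beta-2\nu_\ell\ \ge\ \frac{\gamma\beta}2
\]
for $C_3$ large. Also $|\Xi|\le1$ and $\E\Xi^2\le\beta$. By Bernstein's inequality, this test discards $f$ with probability at most $\exp(-c\gamma^2m\beta)$. By \eqref{eq:box}, that is at most $n^{-k-2}$ for $C_3$ large. A union bound over rival centers and levels shows that
\[
g\in H_0\cap\dots\cap H_{\ell^*}.
\]
At every level, any two surviving centers are within $Cq_\ell$ of each other, by construction and \eqref{eq:chernoff}. Both conclusions also hold when $s=\infty$, since then nothing is discarded and $q_\ell\ge1$.

\emph{Step 4.} The loss difference of two classifiers has variance at most their distance. Apply Bernstein's inequality to $\hat L(f)-\hat L(f')$ for two kinds of pairs at each level. There are at most $|N|$ pairs consisting of a hypothesis and its center, and their deviations are at most $C\sqrt{\delta_\ell\Lambda/n}$. There are at most $Cn^{2k}$ pairs of surviving centers, and their deviations are at most $C\sqrt{q_\ell\lambda/n}$. The linear terms in Bernstein's inequality are absorbed because $\delta_\ell\ge\Lambda/n$. Any two members of $H_\ell$ are linked by three such pairs. Hence, for $C_4$ large,
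\[
\big|(\hat L-L)(f)-(\hat L-L)(f')\big|\le\Delta_\ell\qquad\text{for all $\ell$ and all }f,f'\in H_\ell .
\]
Let $(\hat\ell,\hat h)$ be the selected pair, and let $\ell'=\min(\hat\ell,\ell^*)$. Both $\hat h$ and $g$ lie in $H_{\ell'}$, so
\[
L(\hat h)-L(g)\le\hat L(\hat h)-\hat L(g)+\Delta_{\ell'}\le\Delta_{\ell^*}-\Delta_{\hat\ell}+\Delta_{\ell'}\le2\Delta_{\ell^*}\le CR(\nu(h),\lambda).
\]
Finally, $L(g)-L(h)$ and the total failure probability are at most $C\Lambda/n\le CR(0,\lambda)$.
\end{proof}

\subsection{The lower bounds}

Both lower bounds use Assouad's method on the following family. Fix $1\le r\le V-1$, $p\in(0,1]$, $b\in\{0,1\}$, and points $x_0,\dots,x_r$ shattered by $\Hs$. Give $x_0$ mass $1-p$ and label $b$. Give each other point mass $p/r$. For $\sigma\in\{0,1\}^r$, let
\[
P_\sigma(Y=\sigma_i\mid X=x_i)=\tfrac12+\alpha,\qquad \alpha=\tfrac1{16}\min\big(1,\sqrt{r/(np)}\big).
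\]
Some $h_\sigma\in\Hs$ takes the values $b,\sigma_1,\dots,\sigma_r$ on these points, and it is a Bayes rule for $P_\sigma$.

\begin{lem}\label{lem:assouad}
Let $p\ge r/(4n)$, and choose a teacher for each $\sigma$. Suppose that for each $i\in[r]$ there is an event $U_i$, determined by the features and of probability at most $1/4$, outside which the conditional law of the hints given the labeled sample is unchanged by flipping $\sigma_i$. Then every learner has expected excess risk at least $\frac1{64}\sqrt{pr/n}$ for some $\sigma$.
\end{lem}

\begin{proof}
Flipping $\sigma_i$ changes the law of the labeled sample by Kullback--Leibler divergence at most $16\alpha^2np/r\le1/16$. By Pinsker's inequality, the total variation distance is at most $1/4$. With the hints included, it is at most $1/2$. So under a uniform $\sigma$, the learner's prediction at $x_i$ differs from $\sigma_i$ with probability at least $1/4$. Each such error costs $2\alpha p/r$. The average excess risk is therefore at least
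\[
\frac{\alpha p}2=\frac1{32}\min\big(p,\sqrt{pr/n}\big)\ge\frac1{64}\sqrt{pr/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
The two terms of $R(\nu,1)$ come from the choices $(r,j)=(V-1,a)$ and $(r,j)=(1,s)$. For a block $\bx$, let $J$ be the set of positions not occupied by $x_0$. The pattern $h_\sigma(\bx)$ lies in $F_b(J)$ in the first case and in $D_b(J)$ in the second. Call this set $A(J)$.

If $j=\infty$, take $p=1$. Then $J=[k]$ and $A(J)$ is confusable. One fixed distribution of hints has zero hint loss for every $\sigma$, and Lemma~\ref{lem:assouad} gives $c\sqrt{r/n}$.

If $j<\infty$, let $b$ attain the maximum in the definition of the index, and take
\[
p=\frac1{4k}\max(\nu,r/m)^{1/j}\ \ge\ \frac r{4km}\ \ge\ \frac r{4n}.
\]
When $|J|<j$, the set $A(J)$ is confusable. On such blocks the teacher draws from a member of $\bigcap_{v\in A(J)}\Ks_v$ that depends only on $J$. The other blocks are treated in one of two ways.
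\begin{itemize}
\item If $\nu\ge r/m$, the teacher gives a fixed symbol. These blocks have probability at most $(kp)^j\le\nu$, so $\nu(h_\sigma)\le\nu$. Take $U_i=\emptyset$.
\item If $\nu<r/m$, the teacher draws from a member of $\Ks_v$ that depends only on $v=h_\sigma(\bx)$. Then $\nu(h_\sigma)=0$. Let $U_i$ be the event that some block contains $x_i$ and has $|J|\ge j$. Its probability is at most $m\,(kp/r)(kp)^{j-1}\le1/4$.
\end{itemize}
In both cases Lemma~\ref{lem:assouad} gives $c\sqrt{r/n}\,(\nu+r/m)^{1/(2j)}$. Since $V-1\ge V/2$, the larger of the two resulting bounds is at least $cR(\nu,1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lists}]
Take $b=0$ and $X^*=P_\sigma(Y=1\mid X)+\alpha\zeta$, with $\zeta$ independent and uniform on $[0,1]$. This sorts by conditional probability and breaks ties at random, and $h_\sigma$ respects it.

For $r=1$ and $p=1$, every ordering is uniformly random, and Lemma~\ref{lem:assouad} gives $c/\sqrt n$. Next take
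\[
r=V-1,\qquad p=\tfrac14\max\big(r/n,\sqrt{r/(nk)}\big).
\]
Let $U_i$ be the event that some list contains an example at $x_i$ and a second example not at $x_0$. Its probability is at most $(np/r)\min(1,kp)\le1/4$. Outside $U_i$, each example at $x_i$ is at the top of its list for either value of $\sigma_i$. Lemma~\ref{lem:assouad} gives $c\sqrt{pr/n}$, which supplies the other two terms.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:lists}}

\begin{proof}
All constants in this proof are universal. Put $W=V+\log n$, and let $C_5$ be a large constant. We may assume $n\ge C_5W$, since otherwise the claimed bound exceeds one for large $C$.

Order the population lexicographically by $(Y,X^*)$, and let $U$ be the quantile of an example in this order. Then $U$ is uniform on $[0,1]$. The label is $0$ below $\pi_0=P(Y=0)$ and $1$ above it. We identify an interval $I$ with the event $\{U\in I\}$, and write $P_I$ for the law of an example conditioned on it.

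For $\ell\in\{1,\frac12,\frac14,\dots\}$ put $M_\ell=n\ell\min(1,k\ell)$. Let $\rho$ be the smallest such $\ell$ with $M_\ell\ge C_5W$. Only lengths $\ell\ge\rho$ are used below. Put $\kappa_\ell=\log(eM_\ell/W)$. Since $M_{2\ell}\le4M_\ell$,
\begin{equation}\label{eq:rho}
M_\rho\le4C_5W,\qquad \kappa_{2^j\rho}\le C(j+1),\qquad \rho\ge\max\big(W/n,\sqrt{W/(nk)}\big).
\end{equation}

\emph{Comparisons between two intervals.}
Let $I$ lie above $I'$, where both are dyadic intervals of length $\ell$ on the same side of $\pi_0$. Cut each list into groups of size $g=\min(k,1/\ell)\ge2$, ignoring leftovers. There are at least $n/(2g)$ groups. A group has exactly one example in $I$ and exactly one in $I'$ with probability
\[
g(g-1)\ell^2(1-2\ell)^{g-2}\ge g^2\ell^2/32 .
\]
The number of such groups is binomial with mean at least $M_\ell/64$. For $C_5$ large, it is at least $M_\ell/128$ with probability at least $1-n^{-3}$.

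Condition on which examples fall in $I$ and in $I'$. These groups then supply independent pairs with law $P_I\otimes P_{I'}$. For $f\in\hat\Hs$, none of the pairs lies in $\{f(x)=0,\ f(x')=1\}$, since it would be an inversion inside a list. As $f$ ranges over $\Hs$, these sets have VC dimension $O(V)$. Apply (F3) to $\lceil M_\ell/128\rceil$ of the pairs with $t=3\log n$, and take a union bound over the at most $2n^2$ pairs of intervals. With probability $1-O(1/n)$,
\begin{equation}\label{eq:cross}
P_I(f=0)\,P_{I'}(f=1)\le\frac{C_6W\kappa_\ell}{2M_\ell}
\qquad\text{for all such }I,I'\text{ and all }f\in\hat\Hs .
\end{equation}
We may take $C_6\ge4C_5$. Put $\theta_\ell=\min(1,C_6W\kappa_\ell/M_\ell)$, so that $\theta_\rho=1$.

\emph{A partition for each hypothesis.}
Assume \eqref{eq:cross}, and fix $f\in\hat\Hs$. Call a dyadic interval $I$ of length $\ell$ \emph{pure} if $\pi_0$ is not in its interior and $\min_bP_I(f=b)\le\theta_\ell$. Two impure intervals of the same length, on the same side of $\pi_0$, cannot have the same majority value of $f$. If they did, then $\theta_\ell<1$ and the product in \eqref{eq:cross} would exceed $\theta_\ell/2$. So there are at most five impure intervals of each length.

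Start from $[0,1]$, and bisect impure intervals until they have length $\rho$. This gives a partition with at most ten cells of each length. Let $E_f=\{f(X)\ne Y\}$. For each cell $I$ of length $\ell$, one of $E_f\cap I$ and $E_f^c\cap I$ has probability at most $\theta_\ell\ell$. For a pure cell this holds because $Y$ is constant on it, and for a cell of length $\rho$ it holds because $\theta_\rho=1$.

Let $\mathcal A$ consist of the sets $E_f$, $f\in\Hs$, and their complements. It has VC dimension $O(V)$. With maxima over dyadic intervals of length $\ell$, define
\[
\Gamma_\ell=\max_I|(P_n-P)(I)|,\qquad
\Gamma'_\ell=\max_I\ \sup_{A\in\mathcal A:\ P(A\cap I)\le\theta_\ell\ell}|(P_n-P)(A\cap I)| .
\]
Summing over the cells of the partition gives
\begin{equation}\label{eq:sum}
\sup_{f\in\hat\Hs}|P_n(E_f)-L(f)|\le10\sum_\ell(\Gamma_\ell+\Gamma'_\ell).
\end{equation}

\emph{Summing over lengths.}
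Since $n\ell\ge1$, each $(P_n-P)(I)$ has fourth moment at most $4\ell^2/n^2$. There are $1/\ell$ intervals, so $\E\Gamma_\ell\le(4\ell)^{1/4}n^{-1/2}$. Hence $\sum_\ell\E\Gamma_\ell\le Cn^{-1/2}$.

Next apply (F4) with $t=2\log n$ to each of the at most $2n$ intervals. We have $\log(e/\theta_\ell)\le\kappa_\ell$. So with probability $1-O(1/n)$, for all $\ell$,
\[
\Gamma'_\ell\le C\kappa_\ell\left(W\sqrt{\frac{\ell}{nM_\ell}}+\frac Wn\right)
\le C\kappa_\ell\frac Wn\left(1+\frac1{\sqrt{k\ell}}\right).
\]
Sum over $\ell=2^j\rho\le1$ and use \eqref{eq:rho}:
\[
\sum_\ell\Gamma'_\ell\le C\frac Wn\left(\log^2\frac{en}W+\frac1{\sqrt{k\rho}}\right)
\le C\left(\frac Wn\log^2\frac{en}W+\frac1{k^{1/4}}\left(\frac Wn\right)^{3/4}\right).
\]
Replacing $W$ by $V$ here costs at most $Cn^{-1/2}$.

A hypothesis $h$ that respects the score lies in $\hat\Hs$ almost surely. So $L(\hat h)-L(h)$ is at most twice the left side of \eqref{eq:sum}. Taking expectations, and adding $O(1/n)$ for the exceptional events, gives the theorem.
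\end{proof}

\end{document}
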